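# Agreeing on Anything: A Chaos Theorem for Majority Dynamics on Sparse, Contested Preferences

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the majority dynamics of Botan, Rey and Terzopoulou, a group discusses pairs of alternatives in turn, and undecided agents copy the current majority and draw the transitive consequences. We prove a chaos theorem for this process. Suppose that all comparisons have comparable support, that few agents hold any two of them together, and that there are enough alternatives. Then the chair can make *any* alternative the Condorcet winner by ordering the discussion, even if the initial majority relation has no cycle.

We also find the exact threshold for this guarantee in a random model. Each agent draws a ranking from a distribution in which every comparison has probability at least $\eta$, and knows each alternative independently with probability $p$. If $p<\eta/(1-\eta)$, then with enough alternatives and agents, every alternative can be elected with high probability. If $p>\eta/(1-\eta)$, there is such a distribution for which, with high probability, no order changes the winner. Every alternative can also be elected with high probability in large groups with uniformly random partial orders on a fixed set of at least four alternatives. This is the model in which simulations with small groups had found such control to be rare.

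## 1 Introduction

Members of a committee seldom know all the options before them, and it is natural for them to fill the gaps by listening to the majority. Botan, Rey and Terzopoulou (2022) formalised this behaviour as *majority dynamics* (MD). The following example shows what is at stake.

**Example 1.** Fifteen reviewers must select one of three proposals $a$, $b$ and $c$. Each reviewer has read two of them. Writing $ab$ for "$a$ is better than $b$", their opinions are:

| Opinion | $ab$ | $ba$ | $ac$ | $ca$ | $bc$ | $cb$ |
|---|---|---|---|---|---|---|
| Reviewers | 3 | 2 | 3 | 2 | 3 | 2 |

The majority relation is transitive, and $a$ is the Condorcet winner. △

When preferences are fixed, a chair cannot displace such a winner through sequential majority votes, since their outcome lies in the top cycle (Miller, 1977). The chaos theorem of McKelvey (1976), by which an agenda setter can reach any outcome, depends on majority cycles. Under MD, however, each discussion changes the majorities in later ones.

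**Example 1 (continued).** The chair opens with $b$ against $c$, and $b$ wins. The two reviewers who hold $ca$ adopt $bc$ and infer $ba$. Next, $b$ meets $a$ and wins by four to three. Once the undecided reviewers have followed, twelve of the fifteen prefer $b$ to $a$, and $b$ is the Condorcet winner. △

How far can a chair push this? Botan et al. constructed particular profiles on which MD behaves badly, including one on which a Condorcet loser wins. From simulations with at most 25 agents and five alternatives, they concluded that such effects are rare, and that a chair can rarely impose an alternative of her choice.

We show that, under broad conditions, she can impose every alternative.

1. In every profile that is balanced, sufficiently sparse and has enough alternatives, she can dictate the first $r$ positions of the final majority relation (Theorem 1). The bounds on sparsity and on the number of alternatives depend only on $r$ and the degree of balance.
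2. Suppose that agents know each alternative independently with probability $p$, and that every comparison is backed by a share of at least $\eta$ of their underlying rankings. For enough alternatives and agents, $p=\eta/(1-\eta)$ is the exact threshold below which total control is guaranteed with high probability (Theorem 2).
3. With at least four alternatives, the probability of total control tends to one as the group grows, under the very distribution used in the earlier simulations (Theorem 3).

For agents who know random subsets of the alternatives, we also show that the Condorcet winner is safe with high probability if they follow the *initial* majority instead of the current one.

The closest earlier work is that of Botan et al. We borrow two devices from it: using preliminary discussions to trigger transitive inferences (their Proposition 5), and letting one alternative meet all others in a row (their Proposition 10). Curello and Sinander (2023) also study a chair who orders pairwise votes, but they impose transitivity on the collective ranking and keep the majority relation fixed. Lang et al. (2012) study voting trees with incomplete preferences, where the agenda does not influence how preferences are completed. Kim, Suksompong and Vassilevska Williams (2017) show that in suitable random tournaments every player wins some knockout bracket, which again requires cycles. The mechanism we exploit is related in spirit to informational cascades (Bikhchandani, Hirshleifer and Welch, 1992) and to path dependence in judgment aggregation (List, 2004).

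Section 2 presents the model. Section 3 proves the chaos theorem, and Section 4 treats random profiles. Section 5 examines what protects an existing consensus, and Section 6 concludes.

## 2 The Model

### 2.1 Preliminaries

There are $n$ agents and a set $A$ of $m\ge3$ alternatives. A *preference* is a strict partial order $\succ$ on $A$, and a *profile* $\boldsymbol P$ lists one preference per agent. An agent *holds* the *comparison* $ab$ if $a\succ b$. We write $N_{ab}$ for the number of agents who hold $ab$, and call $N_{ab}-N_{ba}$ the *margin* of $a$ over $b$.

A *Condorcet winner* has a positive margin over every other alternative, and a *Condorcet loser* has a negative one. A preference is a *strict weak ordering* if incomparability is transitive, that is, if no three alternatives carry exactly one comparison.

Our main random model is the **subset model** $\mathcal S(\pi,p)$, where $\pi$ is a distribution on complete rankings of $A$ and $0<p<1$. Independently of the other agents, each agent draws a ranking from $\pi$. She *knows* each alternative with probability $p$, independently of the other alternatives and of her ranking. Her preference is her ranking restricted to the alternatives she knows, and each unknown alternative is incomparable to all others. Throughout, $q=1-p$.

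For $0<\eta\le1/2$, we call $\pi$ **$\eta$-contested** if $\pi(a\succ b)\ge\eta$ for all distinct $a,b$. Such a distribution may be single-peaked, and it may have a Condorcet winner with large margins.

We use the following form of the inequality of Hoeffding (1963).

**(H)** If $n$ independent random variables in $[-1,1]$ each have mean at least $\delta>0$, then their sum is positive except with probability at most $e^{-n\delta^2/2}$.

### 2.2 Majority Dynamics

An *update order* $\sigma$ lists exactly one of $ab$ and $ba$ for every two alternatives. When the entry $ab$ is discussed, the *decision* is $ab$ if $N_{ab}\ge N_{ba}$ in the current profile, and $ba$ otherwise. The first alternative of the decision *wins* the discussion. Every agent without an opinion on the pair *adopts* the decision and takes the transitive closure. The final profile $\mathrm{MD}_\sigma(\boldsymbol P)$ consists of complete rankings.

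The displayed update rule of Botan et al. omits the time index on the supports. Their running example and their proofs count current opinions, and so do we. Proposition 3 treats the variant that counts initial opinions.

At any time, an agent's *arcs* are her initial comparisons together with the decisions she has adopted.

**Lemma 1.** *The following hold throughout the dynamics.*

*(a) An agent holds $ab$ if and only if her arcs contain a directed path from $a$ to $b$.*

*(b) After the decision $ab$, every agent holds $ab$ unless she already held $ba$. The final margin of $a$ over $b$ is at least its margin when the pair was discussed.*

*(c) The decision $ab$ creates no comparison of the form $za$ or $bz$.*

*Proof.* Parts (a) and (b) follow from the definition, as opinions are never withdrawn. For (c), an agent who adopts $ab$ gains only comparisons $uv$ with $u\succeq a$ and $b\succeq v$. If $v=a$ or $u=b$, she held $ba$, and so did not adopt $ab$. ∎

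### 2.3 Effects on Consensus

Positive control, in the sense of Botan et al., lets the chair keep an existing consensus. We study a much stronger notion.

**Definition 1.** An alternative is **electable** in $\boldsymbol P$ if it is the Condorcet winner of $\mathrm{MD}_\sigma(\boldsymbol P)$ for some $\sigma$. The profile admits **total control** if every alternative is electable.

**Definition 2.** A profile admits **total control of depth $r$** if, for all distinct $x_1,\dots,x_r$, there is an update order after which each $x_j$ has a positive margin over every alternative outside $\{x_1,\dots,x_j\}$.

Table 1 summarises the main results.

| Profiles | Condition | Power of the chair |
|---|---|---|
| Balanced partial orders | sparse enough, $m$ large enough | total control of depth $r$ |
| $\mathcal S(\pi,p)$, every $\eta$-contested $\pi$ | $p<\eta/(1-\eta)$, $m$ large enough | total control |
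| $\mathcal S(\pi,p)$, some $\eta$-contested $\pi$ | $p>\eta/(1-\eta)$ | cannot change the winner |
| Uniformly random partial orders | $m\ge4$ | total control |

*Table 1: The first row is deterministic. The others hold with probability tending to one as $n\to\infty$.*

## 3 Controlling Consensus

The chair's strategy has three steps. She first lets a few alternatives lose many discussions, which weakens them until her favourite can beat them. Her favourite then beats these alternatives, and inherits the support that each of them had against everyone else. This pooled support wins all its remaining discussions.

The first step is possible in every profile.

**Lemma 2.** *Let $k\ge1$, and let $H$ be a set of $k^2+2k$ alternatives. For every profile there are a set $Y\subseteq H$ of size $k$ and pairwise disjoint sets $V_y\subseteq H\setminus Y$ of size $k$, one for each $y\in Y$, with the following property. The $k^2$ pairs $vy$ with $y\in Y$ and $v\in V_y$ can be discussed first, in an order in which $v$ wins each of them.*

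*Proof.* We proceed in $k$ rounds, each of which uses $k+1$ members of $H$. At the start of any round, at least $k^2+2k-(k-1)(k+1)=2k+1$ members are unused.

Choose $2k+1$ of them. In each of their $k(2k+1)$ pairs, one alternative currently has a nonnegative margin over the other. By averaging, there is a $y$ among them such that $N_{vy}\ge N_{yv}$ for $k$ others $v$. Let these form $V_y$, and discuss the pairs $vy$ in turn. By Lemma 1(c), no $N_{yv}$ grows while $y$ keeps losing. Since ties favour $v$, it loses all $k$ discussions. ∎

We call these discussions the *opening*. We write $V=\bigcup_y V_y$, and $y(v)$ for the unique $y$ with $v\in V_y$. An *opening arc* is an arc $v\to y(v)$ adopted during the opening. It is important that each member of $V$ wins only once, as this keeps it from becoming a strong rival itself.

**Definition 3.** Let $\alpha=\max_{a\ne b}N_{ab}>0$. A profile is **$\eta$-balanced** if $N_{ab}\ge\eta\alpha$ for all distinct $a,b$. It is **$\varepsilon$-sparse** if any two distinct comparisons are held together by at most $\varepsilon\alpha$ agents.

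For instance, a profile in which each agent has compared a single pair is $0$-sparse.

**Theorem 1.** *Let $r\ge1$ and $0<\eta\le1$, and put $k=\lceil(2r+1)/\eta\rceil$ and $s=k^2+2k+r$. If $m\ge s$ and $\varepsilon\le s^{-4}$, then every $\eta$-balanced, $\varepsilon$-sparse profile admits total control of depth $r$.*

*Proof.* Let $X=\{x_1,\dots,x_r\}$, and run the opening on a set $H\subseteq A\setminus X$. Then, for $j=1,\dots,r$, let $x_j$ meet the members of $Y$, followed by all other alternatives outside $\{x_1,\dots,x_j\}$. Discuss the remaining pairs in any order.

We show by induction that $x_j$ has a positive margin in each of these meetings, which suffices by Lemma 1(b). Assume this has held so far, and let $x_jz$ be the next pair. Put $S=X\cup Y\cup V\cup\{z\}$, so that $|S|\le s$.

Call an agent *busy* if she initially holds at least two comparisons within $S$. By sparsity, there are at most $s^4\varepsilon\alpha/2$ busy agents. Moreover, any given comparison within $S$ is initially held by at most $s^2\varepsilon\alpha$ of them.

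**Claim.** *Let $u\in S\setminus\{x_1,\dots,x_j\}$. If an agent who is not busy currently holds $ux_j$, then for some $i\le j$ her only initial comparison within $S$ is either $ux_i$ or, when $u\in V$, $y(u)x_i$.*

To prove this, take a path from $u$ to $x_j$ and cut it at its first vertex $x_i$ in $\{x_1,\dots,x_j\}$. Every discussion since the opening was won by a member of that set. The cut path therefore uses only initial arcs and opening arcs. Merge consecutive initial arcs by transitivity, so that all vertices of the path lie in $S$.

The last arc is initial, because $x_i\notin Y$. It is the only initial arc, because the agent is not busy. Two opening arcs cannot be consecutive, because $V\cap Y=\varnothing$. Hence the path is $u\to x_i$ or $u\to y(u)\to x_i$, which proves the claim.

Taking $u=z$, we see that at most $2r\alpha$ agents who are not busy hold $zx_j$. We next identify $k$ comparisons within $S$ whose initial holders, if not busy, now hold $x_jz$.

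- If $z\in Y$, take the comparisons $x_jv$ with $v\in V_z$. Such an agent cannot have held $zv$ during the opening, since a merged path from $z$ to $v$ would begin with an initial arc within $S$ that leaves $z$. So she holds $vz$, and hence $x_jz$.
- If $z\notin Y$, take the comparisons $yz$ with $y\in Y$. By the claim with $u=y$, such an agent does not hold $yx_j$. The pair $x_jy$ has been discussed, so she holds $x_jy$, and hence $x_jz$.

No agent is counted twice, as none of them is busy. The margin of $x_j$ over $z$ is therefore at least
$$
k(\eta-s^2\varepsilon)\alpha-2r\alpha-\tfrac12s^4\varepsilon\alpha\;>\;(k\eta-2r-s^4\varepsilon)\,\alpha\;\ge\;0 ,
$$
where the first inequality uses $k<s^2/2$. ∎

The theorem assumes nothing about the direction of the initial majorities. If they form a ranking, the chair can move its last $r$ alternatives to the top, in reverse order.

## 4 Probabilistic Analysis

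Theorem 1 covers arbitrary partial orders, at the price of a strong sparsity requirement. We now show that much less incompleteness is needed in random profiles.

### 4.1 The Threshold for Total Control

**Theorem 2.** *Let $0<\eta\le1/2$ and $0<p<1$. There are constants $m_0,C,c>0$, depending only on $p$ and $\eta$, such that the following hold in the subset model.*

*(i) Suppose $p<\eta/(1-\eta)$ and $m\ge m_0$. For every $\eta$-contested $\pi$, the profile admits total control with probability at least $1-Cm^2e^{-cn}$. On this event, each alternative $x$ can be elected in such a way that every agent who did not know $x$ ends up ranking it first.*

*(ii) Suppose $p>\eta/(1-\eta)$. For every $m\ge3$ there are an $\eta$-contested single-peaked $\pi$ and alternatives $w,\ell$ such that, with probability at least $1-2me^{-cn}$, every update order ends with Condorcet winner $w$ and Condorcet loser $\ell$.*

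*Proof of (i).* The hypothesis is equivalent to $q\eta>p(1-2\eta)$. Choose $k$ so large that
$$
\gamma:=q\eta(1-q^k)-p(1-2\eta)>0\qquad\text{and}\qquad q^k\le q/8 .
$$
Put $h=k^2+2k$ and $L=h+k$. Call an alternative *modest* if a ranking drawn from $\pi$ places it in the first $L$ positions with probability at most $q/8$. These probabilities sum to $L$, so at most $8L/q$ alternatives are not modest. Let $m_0=\lceil8L/q\rceil+h+1$. Before drawing the profile, fix for each $x$ a set $H\subseteq A\setminus\{x\}$ of $h$ modest alternatives.

To elect $x$, run the opening on $H$. Then let $x$ meet the members of $Y$, then the other alternatives outside $V$, and finally the members of $V$. Discuss the remaining pairs in any order. We bound the margin of $x$ over its next opponent $z$, assuming that $x$ has won all its discussions so far.

*Agents who know both $x$ and $z$.* They keep their initial opinion. The expected contribution of this case, per agent, is
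$$
p^2\bigl(2\pi(x\succ z)-1\bigr)\ge-p^2(1-2\eta). \tag{1}
$$

*New opponents.* Suppose an agent holds $zx$ but does not know both alternatives. By Lemma 1(c), she already held $zx$ at the end of the opening. Consider a path from $z$ to $x$ at that time. Its last arc is initial, so she knows $x$, and therefore does not know $z$. Its first arc must then be an opening arc, so $z\in V$ and she holds $y(z)x$. The next arc leaves $y(z)$ and is initial, so she knows $y(z)$.

Thus new opponents exist only when $z\in V$. They know $x$ and $y(z)$, do not know $z$, and rank $y(z)$ above $x$. For fixed alternatives, this event has probability at most
$$
p^2q(1-\eta). \tag{2}
$$

*New supporters.* Let $W$ be a fixed set of $k$ alternatives, let $u\notin W$, and let $G$ count the members of $W$ ranked above $u$. Then $\mathbb E G\ge\eta k$, and concavity gives $1-q^G\ge(G/k)(1-q^k)$. Hence
$$
\Pr[\text{the agent knows a member of }W\text{ ranked above }u]\ge\eta(1-q^k). \tag{3}
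$$
The same bound holds with "below" in place of "above". We distinguish three cases. For now we treat the sets chosen in the opening as fixed.

*Case 1: $z\in Y$.* Consider an agent who knows $x$, does not know $z$, and knows some $v\in V_z$ that she ranks below $x$. None of her arcs leaves $z$, so she holds $vz$ and therefore $xz$. By (1) and (3), the expected contributions total at least
$$
pq\eta(1-q^k)-p^2(1-2\eta)=p\gamma .
$$

*Case 2: $z\notin Y\cup V$.* Consider an agent who knows $z$, does not know $x$, and knows some $y\in Y$ that she ranks above $z$. None of her arcs enters $x$, so she holds $xy$ and therefore $xz$. By (1) and (3), the total is again at least $p\gamma$.

*Case 3: $z\in V$.* Consider an agent who knows $z$, does not know $x$, and knows some $u\notin H\cup\{x\}$ that she ranks above $z$. Since $x$ has already beaten $u$, she holds $xu$ and therefore $xz$.

As $z$ is modest, with probability at least $1-q/8$ a ranking places at least $L$ alternatives above it. At least $k$ of those lie outside $H\cup\{x\}$. An agent is therefore of this kind with probability at least
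$$
pq(1-q/8)(1-q^k)\ge pq(1-q/4).
$$
Using (1), (2) and $p(1-2\eta)<q\eta$, the total is at least
$$
pq\Bigl(1-\frac q4-\eta-p(1-\eta)\Bigr)=pq\Bigl(q(1-\eta)-\frac q4\Bigr)\ge\frac{pq^2}4 .
$$

*Concentration.* In each case we have bounded the margin from below by a sum of scores in $\{-1,0,1\}$, one per agent. A score depends only on the agent's ranking and known set, and its mean is at least $\delta=\min\{p\gamma,pq^2/4\}$.

The scoring function is specified by $x$, $z$, the case, and one subset of $H$, namely $V_z$, $Y$ or $\{y(z)\}$. There are at most $3\cdot2^hm^2$ admissible specifications. By (H), all the corresponding sums are positive except with probability at most $3\cdot2^hm^2e^{-n\delta^2/2}$. This covers every possible opening, so it does not matter that the opening depends on the profile.

On this event, induction shows that $x$ wins all its discussions with a positive margin. By Lemma 1(b), it becomes the Condorcet winner. An agent who does not know $x$ never has an arc entering $x$, so she ends up ranking it first. ∎

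*Proof of (ii).* Let $\pi$ give probability $1-\eta$ to $a_1\succ\dots\succ a_m$ and probability $\eta$ to the reverse ranking. This distribution is $\eta$-contested and single-peaked. Put $w=a_1$ and $\ell=a_m$.

As long as $w$ has lost no discussion, an agent can hold $zw$ only if one of her initial arcs enters $w$. She must then know $w$ and have the reverse ranking, which has probability $p\eta$. On the other hand, every agent who has the first ranking and knows both $w$ and $z$ holds $wz$. This has probability $p^2(1-\eta)>p\eta$.

By (H), the second group outnumbers the first for every $z$, except with probability at most $me^{-cn}$. Neither group depends on the update order. By induction, $w$ therefore wins all its discussions with a positive margin under every order. Reversing all arcs gives the same argument for $\ell$. ∎

For example, if every comparison is backed by at least a third of the underlying rankings, then any $p<1/2$ is covered by part (i).

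**Quality of consensus.** The imposed consensus can be very strong. Suppose in part (i) that $p<1/2$. By (H), each alternative is unknown to more than half of the agents, except with probability at most $me^{-n(1-2p)^2/2}$. The chair's choice is then ranked first by a strict majority. It is thus also the consensus under all four majority-based and plurality-based notions of Botan et al.

**Number of agents.** Part (i) needs only $O(\log m)$ agents, and this order of growth cannot be improved. Let $\pi$ be uniform, and fix $\lfloor m/2\rfloor$ disjoint pairs. The probability that none of them is initially ranked in the same way by all agents is at most $(1-(p^2/2)^n)^{\lfloor m/2\rfloor}$. This tends to zero when $n\le c'\log m$ for a small enough $c'>0$, and the loser of a unanimous pair is not electable.

### 4.2 Neutral Distributions

Now let the agents draw their preferences independently from a distribution $\mu$ on partial orders. We assume that $\mu$ is *neutral*, meaning invariant under permutations of $A$.

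For $j\in\{3,4\}$, let $\theta_j$ be the probability that, on a given set of $j$ alternatives, an agent holds one specified comparison and no other. Note that $\theta_3=0$ exactly when $\mu$ is supported on strict weak orderings, and that $\theta_4\le\theta_3$.

**Theorem 3.** *Let $\mu$ be neutral.*

*(i) If $\theta_3>0$, then with probability at least $1-m^3e^{-n\theta_3^2/2}$ every alternative that is not a Condorcet loser is electable.*

*(ii) If $m\ge4$ and $\theta_4>0$, then with probability at least $1-m^4e^{-n\theta_4^2/2}$ the profile admits total control.*

*(iii) If $\theta_3=0$ and $\mu$ is not concentrated on the empty preference, then with probability bounded away from zero as $n\to\infty$, all update orders yield the same Condorcet winner.*

*Proof.* To *impose* a fixed list of decisions on an agent, we let her adopt each in turn unless she already has an opinion on it. The result depends only on her initial preference, so (H) applies to the resulting margins. Lemma 1(c) also remains valid. All means below are per agent, and by neutrality all initial margins have mean zero.

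(i) Impose the decision $xb$. It creates no comparison $zx$. For $c\notin\{x,b\}$, it creates both $xb$ and $xc$ in every agent whose only comparison on $\{x,b,c\}$ is $bc$. The mean margin of $x$ over each other alternative is therefore at least $\theta_3$.

By (H), all these margins are positive, for all $x$ and $b$, with the stated probability. If $x$ is not a Condorcet loser, choose $b$ with $N_{xb}\ge N_{bx}$, start with $xb$, and let $x$ meet all other alternatives next. By Lemma 1(b) and (c), $x$ becomes the Condorcet winner.

(ii) For distinct $x,a,b$, let $c_1,\dots,c_{m-3}$ list the other alternatives in a fixed order. Impose the list
$$
ab,\quad xb,\quad xc_1,\ \dots,\ xc_{m-3},\quad xa .
$$
We show that just before each decision $xz$, the margin of $x$ over $z$ has mean at least $\theta_4$.

- *The case $z=b$.* The decision $ab$ never creates $bx$. It creates $xb$ whenever the only initial comparison on $\{x,a,b\}$ is $xa$.
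- *The case $z=c_i$.* After $ab$, the distribution is invariant under exchanging $x$ and $c_i$, so the mean margin is zero. Decisions won by $x$ never create $c_ix$. The decision $xb$ creates $xc_i$ whenever the only initial comparison on $\{x,a,b,c_i\}$ is $bc_i$.
- *The case $z=a$.* Neither $ab$ nor $xb$ creates a comparison that begins with $b$. In either order, their effect is to add those of $ab$ and $xb$ whose reverse was not held initially, and to close transitively. After both, the distribution is thus invariant under exchanging $x$ and $a$, and the mean margin is zero. The later decisions never create $ax$. The decision $xc_1$ creates $xa$ whenever the only initial comparison on $\{x,a,b,c_1\}$ is $c_1a$.

By (H), all these margins are positive, for all $x,a,b$, with the stated probability. Given $x$, the chair chooses $a,b\ne x$ with $N_{ab}\ge N_{ba}$ and starts with the list above. By induction, the actual decisions agree with the imposed ones, and $x$ becomes the Condorcet winner.

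(iii) On profiles of strict weak orderings, an initial Condorcet winner remains the Condorcet winner under every update order (Botan et al., 2022, Proposition 8). It suffices to show that one exists with probability bounded away from zero.

Let $s_{xz}\in\{-1,0,1\}$ be an agent's contribution to the margin of $x$ over $z$. For fixed $x$, these variables have mean zero, a common variance $\tau>0$, and a common covariance $\rho\le\tau$. For a strict weak ordering on $\{a,b,c\}$, the sum
$$
s_{ab}s_{ac}+s_{ba}s_{bc}+s_{ca}s_{cb}
$$
equals $0$ if all three alternatives are incomparable, and $1$ otherwise. Hence $\rho\ge0$.

By the central limit theorem, the margins of $x$, divided by $\sqrt n$, converge jointly to $(\sqrt\rho\,Z+\sqrt{\tau-\rho}\,Z_z)_{z\ne x}$, where $Z$ and the $Z_z$ are independent standard Gaussians. This vector lies in the open positive orthant with positive probability. ∎

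The simulations of Botan et al. sample uniformly from all partial orders, so $\theta_4>0$. Their control experiment used four alternatives and eleven agents. By part (ii), in the same experiment the probability that the chair can choose the Condorcet winner tends to one as agents are added.

Very little incompleteness is needed for this. Fix $m\ge4$. Suppose each agent has a uniformly random partial order with probability $\varepsilon_n$, and a uniformly random complete ranking otherwise. Then $\theta_4$ is proportional to $\varepsilon_n$, so the probability of total control tends to one as soon as $\varepsilon_n\sqrt n\to\infty$.

## 5 Preserving Consensus

We return to the subset model and examine three possible safeguards. The first is an impartial chair, who draws the order by lot. This does not make the Condorcet winner safe, however large the group is.

**Proposition 1.** *Assume the hypotheses of Theorem 2(i). Label the alternatives $a_1,\dots,a_m$ uniformly at random, independently of the profile, and start the update order with $a_1a_2,\dots,a_1a_m$. The probability that an initial Condorcet winner exists and is preserved is at most*
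$$
1-\beta+1/m+me^{-cn},
$$
*where $\beta,c>0$ depend only on $p$ and $\eta$. If $\eta>1/(3-p)$, one can take $\beta=1/2$.*

*Proof.* Take $k$ as in the proof of Theorem 2. Condition on the profile and on the set $\{a_1,\dots,a_{2k+1}\}$. By averaging, some member of this set has a nonnegative margin over $k$ others. So, with probability at least $\beta=1/(2k+1)!$, the alternative $a_1$ has a nonnegative margin over each of $a_2,\dots,a_{k+1}$. By Lemma 1(c), it then wins these discussions.

Now apply Case 2 of that proof with $Y=\{a_2,\dots,a_{k+1}\}$ and no opening. Outside an event of probability at most $me^{-cn}$, these wins imply that $a_1$ wins all its other discussions. No other alternative can then be the final Condorcet winner, and $a_1$ is the initial one with probability at most $1/m$.

Case 2 needs only $\gamma>0$. If $\eta>1/(3-p)$, this holds for $k=1$, and $a_1$ wins its first discussion with probability at least $1/2$. ∎

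The second safeguard is competence: the agents might all be noisy observers of one true ranking $a_1\succ\dots\succ a_m$. In the model of Mallows (1957) with dispersion $0<\varphi<1$, a ranking with $d$ inversions has probability proportional to $\varphi^d$. Distant alternatives are then hardly ever inverted, so Theorem 2 does not apply with a fixed $\eta$. Even so, if there is enough noise, an alternative can climb one position at a time.

**Proposition 2.** *Let $\pi$ be a Mallows distribution with $\varphi(1-p)>1/2$. There are constants $K,c>0$, depending only on $p$ and $\varphi$, such that with probability at least $1-m^2e^{-cn}$ every $a_t$ with $t\le m-K$ is electable.*

*Proof.* Let $G_i$ count the alternatives $a_j$ with $j>i$ that are ranked above $a_i$. Under $\pi$, the probability that $G_i=g$ is proportional to $\varphi^g$ for $0\le g\le m-i$ (Fligner and Verducci, 1986). Also, $\pi(a_i\succ a_j)\ge1/(1+\varphi)$ for $i<j$, because exchanging an inverted pair reduces the number of inversions.

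Let $x=a_t$ meet the other alternatives in order of decreasing index. By Lemma 1(c), it acquires no new opponents while it keeps winning. For $i>t$, its initial margin over $a_i$ already has mean at least $p^2(1-\varphi)/(1+\varphi)$ per agent.

For $i<t$, consider an agent who knows $a_i$. If she also knows $x$, she keeps her opinion. If she does not, she holds $xa_i$ provided that she knows some $a_j$ ranked above $a_i$ with $j>i$ and $j\ne t$. Score these contributions, and give all other agents score zero.

Given her ranking, an agent who knows $a_i$ has expected score $-p+q(1-q^{G_i})$ if $a_i$ is above $x$. Otherwise her expected score is $p+q(1-q^{G_i-1})=1-q^{G_i}$, which is larger than the former expression. The mean score per agent is therefore at least
$$
p\bigl(q(1-\mathbb E\,q^{G_i})-p\bigr).
$$
As $m-i\to\infty$, we have $\mathbb E\,q^{G_i}\to(1-\varphi)/(1-\varphi q)$. The bound then tends to $p^2(2\varphi q-1)/(1-\varphi q)>0$. Choose $K$ so that it exceeds half of this limit whenever $m-i\ge K$, and apply (H) to all the relevant pairs $(t,i)$. ∎

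The third safeguard works. In the *anchored* dynamics, each decision follows the majority in the initial profile, and the process is otherwise unchanged. Opinions acquired during the discussion are thus not counted in later decisions.

**Proposition 3.** *For every $\pi$ and $0<p<1$, the following holds in the subset model with probability at least $1-m^2e^{-nq^4/2}$. If the profile has a Condorcet winner, then the anchored dynamics preserve it under every update order.*

*Proof.* An initial Condorcet winner $w$ wins every discussion. Lemma 1(a) does not depend on how decisions are made, so every agent who does not know $w$ ends up ranking it first. The final margin of $w$ over $z$ is therefore at least its initial margin plus
$$
\#\{\text{agents who do not know }w\}-\#\{\text{agents who know }w\text{ but not }z\}.
$$
For fixed $w$ and $z$, this difference has mean $q-pq=q^2$ per agent. By (H), it is positive for all pairs $(w,z)$ with the stated probability. ∎

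## 6 Conclusion

When opinions are sparse and contested and there are enough alternatives, majority dynamics leave the identity of the consensus entirely to the chair. In the subset model, $p=\eta/(1-\eta)$ is the exact threshold for this to be guaranteed across all $\eta$-contested distributions. The cause is that inferred opinions are counted in later discussions. In that model, counting only initial opinions protects the Condorcet winner with high probability.

Several questions remain. We have not treated the boundary case $p=\eta/(1-\eta)$, and individual distributions may admit total control above the threshold. It would be useful to determine the exact threshold for the Mallows model, and the smallest number of alternatives for which Theorems 1 and 2 hold.

## References

S. Bikhchandani, D. Hirshleifer and I. Welch. A theory of fads, fashion, custom, and cultural change as informational cascades. *Journal of Political Economy*, 100(5), 1992.

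S. Botan, S. Rey and Z. Terzopoulou. Let's agree to agree: Targeting consensus for incomplete preferences through majority dynamics. *Proceedings of IJCAI*, 123–129, 2022. Proposition numbers refer to arXiv:2205.00881.

G. Curello and L. Sinander. Agenda-manipulation in ranking. *Review of Economic Studies*, 90(4), 2023. arXiv:2001.11341.

M. A. Fligner and J. S. Verducci. Distance based ranking models. *Journal of the Royal Statistical Society, Series B*, 48(3), 1986.

W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58(301), 1963.

M. P. Kim, W. Suksompong and V. Vassilevska Williams. Who can win a single-elimination tournament? *SIAM Journal on Discrete Mathematics*, 31(3), 2017.

J. Lang, M. S. Pini, F. Rossi, D. Salvagnin, K. B. Venable and T. Walsh. Winner determination in voting trees with incomplete preferences and weighted votes. *Autonomous Agents and Multi-Agent Systems*, 25(1), 2012.

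C. List. A model of path-dependence in decisions over multiple propositions. *American Political Science Review*, 98(3), 2004.

C. L. Mallows. Non-null ranking models. I. *Biometrika*, 44, 1957.

R. D. McKelvey. Intransitivities in multidimensional voting models and some implications for agenda control. *Journal of Economic Theory*, 12(3), 1976.

N. R. Miller. Graph-theoretical approaches to the theory of voting. *American Journal of Political Science*, 21(4), 1977.
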